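\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Lnorm}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\grad}{\nabla}
\newcommand{\hess}{\nabla^2}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\yb}{\bar{\mathbf{y}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}_1}
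\newcommand{\A}{\mathbf{A}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ns}{\mathfrak{N}}
\newcommand{\Ms}{\mathfrak{M}}
\newcommand{\tlO}{\tilde{\mathcal{O}}}
\newcommand{\tlT}{\tilde{\Theta}}

\title{\textbf{A Short Proof that Perturbed Stochastic Gradient Descent\\ Escapes Saddle Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Netrapalli, Ge, Kakade and Jordan proved that stochastic gradient descent with Gaussian perturbations reaches an $\epsilon$-second-order stationary point in $\tlO(\epsilon^{-4})$ steps if the stochastic gradients are Lipschitz, in $\tlO(d\epsilon^{-4})$ steps if they are not, and in $\tlO(\epsilon^{-2})$ steps if they are exact. We give a short, self-contained proof of their theorem, for the same algorithm and with the same dependence on every parameter up to logarithmic factors. We show that negative curvature is followed, with probability at least one half, by a stretch of gradients that are not too small. The classical first-order bound on the sum of squared gradients then limits how often negative curvature can occur. The analysis near a saddle point is a single second-moment induction, with no stopping times, union bounds or exponential concentration inequalities.
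\end{abstract}

\section{Introduction}

The first-order theory of stochastic gradient descent (SGD) on a smooth nonconvex function takes a few lines: summing a Taylor inequality bounds $\sum_t\norm{\grad f(\x_t)}^2$, so most iterates have small gradients. Those iterates could still be saddle points. \citet{jin2019} showed that if a Gaussian perturbation is added at each step, then most iterates also have nearly positive semidefinite Hessians. The extra cost is polylogarithmic in the dimension $d$ for Lipschitz stochastic gradients, and linear in $d$ in general.

Their proof is much longer than the first-order one. It couples two runs of the algorithm by reflecting the perturbations, confines both runs to a ball, and bounds their difference by an induction over high-probability events. This gives a decrease in function value after each saddle point, and the decreases are added up along a sequence of stopping times. The argument takes eight lemmas. It relies on six more about concentration of random vectors, four of which are proved in a separate note \citep{jinnote}.

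Our goal is to prove the same theorem with little more than the first-order argument. Apart from one standard bound on a moment generating function, we need three lemmas, one of which is that first-order argument. The savings come from two changes.
\begin{itemize}
\item \textbf{We count gradients instead of decreases in function value.} After an iterate with negative curvature, the root mean square of the next $K$ gradients is $\tilde\Omega(\epsilon)$ with probability at least $1/2$, for a suitable $K$. The first-order bound allows only a small fraction of windows to have such gradients. Since squared gradients are nonnegative, the windows may overlap, and the run never has to be cut into phases.
\item \textbf{We truncate the dynamics and compare with an independent shadow.} Near a saddle point we cut off the nonlinear part of $\grad f$ outside a small ball, which makes its Lipschitz constant small everywhere. We compare the resulting sequence with a shadow that receives no perturbation along the escape direction. Neither sequence has to stay in the ball, so their difference can be bounded in $L^2$ with no exceptional events. Up to a small error, the difference is a Gaussian that is independent of the shadow and too wide to fit in the ball.
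\end{itemize}
One computation covers exact, Lipschitz and non-Lipschitz stochastic gradients. It needs the Lipschitz property only in mean square, so the mini-batch theorem follows by applying the main theorem to the averaged gradient. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{1.3in}|p{2.4in}|p{2.1in}|}
\hline
\textbf{Step} & \textbf{\citet{jin2019}} & \textbf{This paper}\\ \hline\hline
Taylor remainder & localize two runs with high probability & compose with a projection\\ \hline
Gradient noise near a saddle point & vector Hoeffding inequalities, with fixed and with random variances & orthogonality of martingale differences\\ \hline
Outcome of an escape & $f$ decreases; a second bound limits its increase if escape fails & gradients are large; failure costs nothing\\ \hline
Global argument & split $f(\x_T)-f(\x_0)$ at stopping times & sum over all windows\\ \hline
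\end{tabular}
\caption{The main steps of the original proof and their replacements.}
\label{tab:compare}
\end{table}

\subsection{Related work}

\paragraph{Coupling arguments.}
The idea of obtaining logarithmic dependence on $d$ from the difference of two trajectories is due to \citet{jin2017}. We keep that idea. From \citet{jin2019} we also take the time and length scales, and the splitting of the difference into perturbation, Hessian and noise terms. Our use of the Cauchy--Schwarz inequality to bound displacement is the first step of their ``improve or localize'' lemma. Their paper contains a short proof too, but only for a variant of the algorithm with exact gradients and occasional perturbations. Their argument has been adapted to compressed, private and distributed methods \citep{avdiukhin2021,avdiukhin2024,qin2025}. We know of no earlier proof of the full theorem that is simpler than the original.

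\paragraph{Other analyses of escape.}
\citet{ge2015}, \citet{daneshmand2018} and \citet{vlaski2019} compare SGD with its quadratic model, largely through moment calculations. There the noise in one direction has to dominate the whole Taylor remainder, which costs powers of $d$ when the noise is isotropic. \citet{fang2019} define escape as exit from a ball and deduce from it a lower bound on gradients, as we do. With Lipschitz stochastic gradients, averaged iterates and a longer analysis, they obtain the better rate $\tlO(\epsilon^{-3.5})$. \citet{zhang2021} reduce the logarithmic factors with a different algorithm.

\paragraph{Classical tools.}
Cutting off a nonlinearity is the usual first step in proving the stable manifold theorem \citep{shub1987}; see \citet{qiu2026} for a recent use of invariant-manifold methods in asymptotic saddle avoidance. Our descent lemma is a standard high-probability form of the bound of \citet{ghadimi2013}; compare \citet{liu2023} and \citet{madden2024}. We handle overlapping windows by the device that \citet{hoeffding1963} used for $m$-dependent sums.

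\subsection{Organization}
Section~\ref{sec:background} fixes the setting and Section~\ref{sec:results} states the theorems. Section~\ref{sec:proofs} proves the main theorem in full, and Section~\ref{sec:conclusions} discusses the scope of the argument. Appendix~\ref{app:batch} derives the mini-batch version.

\section{Background}\label{sec:background}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\Lnorm{\X}=(\E\norm{\X}^2)^{1/2}$. The symbol $\mathcal O$ suppresses absolute constants, and a tilde also suppresses polylogarithmic factors in the problem parameters. We use two textbook maximal inequalities for a nonnegative process $(M_t)$ and $u>0$. For a supermartingale, $\Pr(\sup_t M_t\ge u)\le \E M_0/u$ (Ville). For a submartingale, $\Pr(\max_{t\le K}M_t\ge u)\le \E M_K/u$ (Doob).

\subsection{Nonconvex optimization}
Let $f:\R^d\to\R$ have finite infimum $f^\star$, and put $\Delta_f=f(\x_0)-f^\star$, where $\x_0$ is the initial point.

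\begin{assumption}\label{as:smooth}
The gradient $\grad f$ is $\ell$-Lipschitz and the Hessian $\hess f$ is $\rho$-Lipschitz, with $\ell,\rho>0$.
\end{assumption}

\begin{definition}
Given $\epsilon>0$, let $\gamma=\sqrt{\rho\epsilon}$. A point $\x$ is \textbf{unstable} if $\lambda_{\min}(\hess f(\x))<-\gamma$. It is an \textbf{$\epsilon$-second-order stationary point} if it is not unstable and $\norm{\grad f(\x)}\le\epsilon$.
\end{definition}

Unstable points can exist only if $\gamma<\ell$. Moreover, a point that fails either condition lies well above $f^\star$:
\begin{equation}\label{eq:gap}
\norm{\grad f(\x)}>\epsilon\ \Longrightarrow\ f(\x)-f^\star\ge\frac{\epsilon^2}{2\ell},
\qquad\quad
\x\text{ unstable}\ \Longrightarrow\ f(\x)-f^\star\ge\frac{2\epsilon^2}{3\gamma}\ge\frac{\epsilon^2}{2\ell}.
\end{equation}
For the first implication, take a gradient step of size $1/\ell$. For the second, move a distance $s=2\gamma/\rho$ both ways along a bottom eigenvector and average, which gives $f^\star\le f(\x)-\gamma s^2/2+\rho s^3/6$.

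\subsection{Stochastic approximation}
The algorithm observes $\g(\x;\theta)=\grad f(\x)+\zeta(\x;\theta)$, where $\theta$ is drawn from a distribution $\mathcal D$.

\begin{assumption}\label{as:tail}
For all $\x$ and $u>0$, we have $\E\,\zeta(\x;\theta)=\zero$ and $\Pr(\norm{\zeta(\x;\theta)}\ge u)\le2e^{-u^2/(2\sigma^2)}$. The value $\sigma=0$ stands for $\zeta=\zero$.
\end{assumption}

\begin{assumption}\label{as:lip}
For all $\x\neq\y$, we have $\Lnorm{\zeta(\x;\theta)-\zeta(\y;\theta)}\le\tilde\ell\norm{\x-\y}$. The value $\tilde\ell=\infty$ is allowed and makes the assumption vacuous.
\end{assumption}

The optional hypothesis of \citet{jin2019} is that every $\g(\cdot;\theta)$ is $\tilde\ell$-Lipschitz. This implies Assumption~\ref{as:lip}, because centering does not increase a second moment. Integrating the tail in Assumption~\ref{as:tail} gives
\begin{equation}\label{eq:moments}
\Lnorm{\zeta(\x;\theta)}\le2\sigma
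\qquad\text{and, if $\sigma>0$,}\qquad
\E\exp\big(\norm{\zeta(\x;\theta)}^2/(3\sigma)^2\big)\le 11/7.
\end{equation}
The following estimate is standard \citep[see, e.g.,][]{lan2012}.

\begin{lemma}\label{lem:mgf}
If $\E\X=\zero$ and $\E\exp(\norm{\X}^2/\nu^2)\le e$, then for every vector $\vv$, with $s=\norm{\vv}$,
\[
\E e^{\ip{\vv}{\X}}\le\E\big[e^{s\norm{\X}}-s\norm{\X}\big]\le e^{s^2\nu^2}.
\]
\end{lemma}
\begin{proof}
The first inequality holds because $\E\ip{\vv}{\X}=0$ and $e^u-u\le e^w-w$ whenever $|u|\le w$. For the second, if $s\nu\le1$, use $e^w-w\le e^{w^2}$ and Jensen's inequality. If $s\nu>1$, use $s\norm{\X}\le s^2\nu^2/2+\norm{\X}^2/(2\nu^2)$ and Jensen's inequality.
\end{proof}

\section{Main Results}\label{sec:results}

Perturbed stochastic gradient descent (PSGD) with step size $\eta$ and perturbation radius $r$ is the iteration
\begin{equation}\label{eq:psgd}
\x_{t+1}=\x_t-\eta\big(\g(\x_t;\theta_t)+\xi_t\big),\qquad \theta_t\sim\mathcal D,\quad \xi_t\sim\mathcal N\big(\zero,(r^2/d)\I\big),
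\end{equation}
with all draws independent. The three results below recover Theorems 13, 16 and 17 of \citet{jin2019}. Throughout, $\epsilon>0$ and $\delta\in(0,1)$ are arbitrary.

\subsection{Non-stochastic setting}

\begin{theorem}\label{thm:gd}
Suppose Assumption~\ref{as:smooth} holds and $\g=\grad f$. For suitable $\eta=\tlT(1/\ell)$ and $r=\tlT(\epsilon)$, with probability at least $1-\delta$, iteration \eqref{eq:psgd} reaches an $\epsilon$-second-order stationary point within $\tlO(\ell\Delta_f/\epsilon^2)$ steps.
\end{theorem}

This is the case $\sigma=0$ of the main theorem, which we state next.

\subsection{Stochastic setting}
Define
\[
\Ns=1+\min\Big\{\frac{\sigma^2}{\epsilon^2}+\frac{\tilde\ell^2}{\ell\sqrt{\rho\epsilon}},\ \frac{\sigma^2d}{\epsilon^2}\Big\},
\qquad
\iota=200\log\frac{2d\,\Ns\,(1+\ell/\gamma)}{\delta},
\]
and choose
\begin{equation}\label{eq:params}
\epsilon_0=\frac{\epsilon}{320\iota^2},\qquad r=80\epsilon\sqrt{\Ns},\qquad \nu=3r,\qquad
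\eta=\frac{\epsilon_0^2}{128\,\ell\nu^2}=\frac{c_0}{\iota^4\ell\,\Ns}.
\end{equation}
Here $\epsilon_0$ is the accuracy at which we apply the first-order theory, $\nu$ bounds the total noise, and $c_0\in(10^{-12},10^{-11})$ is an absolute constant. No constant has been optimized.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose Assumptions~\ref{as:smooth}, \ref{as:tail} and~\ref{as:lip} hold, possibly with $\tilde\ell=\infty$, and run PSGD with the parameters \eqref{eq:params}. With probability at least $1-\delta$, it reaches an $\epsilon$-second-order stationary point within
\[
\mathcal O\Big(\frac{\ell\Delta_f}{\epsilon^2}\cdot\Ns\cdot\iota^8\Big)
\]
steps. Moreover, for each integer $T\ge T_0:=128(\Delta_f+\epsilon^2/\ell)/(\eta\epsilon_0^2)$, with probability at least $1-\delta$, at least half of $\x_0,\dots,\x_{T-1}$ are such points.
\end{theorem}

Mini-batch PSGD replaces $\g(\x_t;\theta_t)$ in \eqref{eq:psgd} by an average of $m$ independent stochastic gradients.

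\begin{theorem}[Mini-batch version]\label{thm:batch}
Under the same assumptions, let $\Ms=1+(\Ns-1)/m$. For suitable $\eta=\tlT(1/(\ell\Ms))$ and $r=\tlT(\epsilon\sqrt{\Ms})$, with probability at least $1-\delta$, mini-batch PSGD reaches an $\epsilon$-second-order stationary point within $\tlO(\ell\Delta_f\Ms/\epsilon^2)$ steps.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We bound the sum of squared gradients from above over the whole run, and from below after each unstable iterate. Theorem~\ref{thm:main} follows by comparing the two bounds.

Let $\F_t$ be generated by $(\theta_j,\xi_j)_{j<t}$, and let $\n_t=\zeta(\x_t;\theta_t)+\xi_t$, so that $\x_{t+1}=\x_t-\eta(\grad f(\x_t)+\n_t)$. Then
\begin{equation}\label{eq:noise}
\E[\n_t\mid\F_t]=\zero,\qquad \E\big[\exp(\norm{\n_t}^2/\nu^2)\mid\F_t\big]\le e,\qquad \E\norm{\n_t}^2\le\nu^2.
\end{equation}
For the middle bound, apply the convex function $e^{u^2}$ to $\frac{\norm{\n_t}}{\nu}\le\frac13\frac{\norm{\zeta(\x_t;\theta_t)}}{r}+\frac23\frac{\norm{\xi_t}}{2r}$. Then use \eqref{eq:moments} with $r\ge3\sigma$, and $\E\exp(\norm{\xi_t}^2/(2r)^2)=(1-\frac1{2d})^{-d/2}\le\sqrt2$. The last bound follows by Jensen's inequality.

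\subsection{Descent lemma}

\begin{lemma}[Descent]\label{lem:descent}
With probability at least $1-2e^{-\iota}$, for all $t\ge0$,
\[
f(\x_t)-f^\star+\frac\eta4\sum_{j<t}\norm{\grad f(\x_j)}^2\le\Delta_f+\frac{\epsilon^2}{\ell}+\frac{\eta\epsilon_0^2\,t}{256}.
\]
\end{lemma}
\begin{proof}
Put $\vv_j=-(1-\eta\ell)\grad f(\x_j)/(4\nu^2)$. Since $\grad f$ is $\ell$-Lipschitz and $\eta\ell\le1$,
\begin{equation}\label{eq:step}
f(\x_{j+1})-f(\x_j)\le-\frac\eta2\norm{\grad f(\x_j)}^2+4\eta\nu^2\ip{\vv_j}{\n_j}+\frac{\eta^2\ell}{2}\norm{\n_j}^2.
\end{equation}
By \eqref{eq:noise} and Lemma~\ref{lem:mgf}, the exponentials of $\sum_{j<t}(\ip{\vv_j}{\n_j}-\nu^2\norm{\vv_j}^2)$ and of $\sum_{j<t}(\norm{\n_j}^2/\nu^2-1)$ are supermartingales. By Ville's inequality, with probability at least $1-2e^{-\iota}$ both sums stay below $\iota$ for all $t$. On this event, summing \eqref{eq:step} and using $4\nu^4\norm{\vv_j}^2\le\norm{\grad f(\x_j)}^2/4$ gives
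\[
f(\x_t)-f(\x_0)\le-\frac\eta4\sum_{j<t}\norm{\grad f(\x_j)}^2+5\eta\nu^2\iota+\frac{\eta^2\ell\nu^2t}{2}.
\]
Now substitute $\eta\ell\nu^2=\epsilon_0^2/128$ and note that $\epsilon_0^2\iota\le\epsilon^2$.
\end{proof}

\subsection{Escaping saddle points}
In this subsection we assume $\gamma<\ell$, since otherwise no point is unstable. Define a window length and a radius by
\[
K=\lceil\iota/(\eta\gamma)\rceil\le2\iota/(\eta\gamma),\qquad R=2\eta K\epsilon_0 .
\]
The parameters were chosen so that
\begin{equation}\label{eq:conds}
\text{(a) }\ \eta\rho RK\le\frac1{40},\qquad
\text{(b) }\ \min\Big\{\eta\tilde\ell\sqrt K,\ \frac{2\sigma\sqrt d}{r}\Big\}\le\frac1{40},\qquad
\text{(c) }\ K\sqrt d\le2^\iota .
\end{equation}
For (a), we have $\eta\rho RK=2\rho(\eta K)^2\epsilon_0\le8\iota^2\epsilon_0/\epsilon$. For (b), the definition of $\Ns$ gives either $\sigma\sqrt d\le\epsilon\sqrt\Ns=r/80$, or $\tilde\ell^2\le\Ns\ell\gamma$ and hence $\eta^2\tilde\ell^2K\le2\iota\eta\ell\Ns\le2c_0$. For (c), we have $K\sqrt d\le\iota^5e^{\iota/200}/c_0\le2^\iota$, because $\iota\ge200\log2$.

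\begin{lemma}[Negative Curvature Produces Gradients]\label{lem:escape}
If PSGD starts from any unstable point $\x_0$, then
\[
\Pr\Big(\sum_{t<K}\norm{\grad f(\x_t)}^2\ge K\epsilon_0^2\Big)\ge\frac12 .
\]
\end{lemma}

Small gradients would keep the iterates within distance $R$ of $\x_0$. The next lemma, which is the core of the paper, shows that the iterates are unlikely to stay there.

\begin{lemma}[Leaving the Ball]\label{lem:ball}
If PSGD starts from any unstable point $\x_0$, then
\[
\Pr\Big(\max_{t\le K}\norm{\x_t-\x_0}\le R\Big)\le\frac25 .
\]
\end{lemma}
\begin{proof}
Translate so that $\x_0=\zero$. Let $\Hm=\hess f(\zero)$ have smallest eigenvalue $-\lambda$, with unit eigenvector $\e$. Put $\A=\I-\eta\Hm$ and $a=1+\eta\lambda$. Since $\gamma<\lambda\le\ell\le1/\eta$, we have $\A\e=a\e$ and $\norm{\A}=a\le2$.

\medskip\noindent\emph{Truncation and shadow.}
Let $\Pi$ be the projection onto the closed ball $B$ of radius $R$ about $\zero$, and define
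\[
\h(\x)=\grad f(\Pi\x)-\Hm\,\Pi\x .
\]
The map $\h$ is $\rho R$-Lipschitz on all of $\R^d$, because $\norm{\hess f-\Hm}\le\rho R$ on $B$ and $\Pi$ is $1$-Lipschitz. Let $z_t=\ip{\e}{\xi_t}$. Starting from $\y_0=\yb_0=\zero$, define
\begin{align*}
\y_{t+1}&=\A\y_t-\eta\big(\h(\y_t)+\zeta(\y_t;\theta_t)+\xi_t\big),\\
\yb_{t+1}&=\A\yb_t-\eta\big(\h(\yb_t)+\zeta(\yb_t;\theta_t)+\xi_t-z_t\e\big).
\end{align*}
On $B$ the first recursion coincides with PSGD. So if $\x_0,\dots,\x_K\in B$, then $\y_K=\x_K\in B$, and it suffices to show that $\Pr(\y_K\in B)\le2/5$. Orthogonal components of an isotropic Gaussian are independent, so the shadow $(\yb_t)$ is independent of the whole sequence $(z_t)$.

Write $\hat\h_j=\h(\y_j)-\h(\yb_j)$ and $\hat\zeta_j=\zeta(\y_j;\theta_j)-\zeta(\yb_j;\theta_j)$. Subtracting the two recursions gives
\begin{equation}\label{eq:split}
\y_t-\yb_t=p_t\e+\q_t,\qquad
p_t=-\eta\sum_{j<t}a^{t-1-j}z_j,\qquad
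\q_t=-\eta\sum_{j<t}\A^{t-1-j}\big(\hat\h_j+\hat\zeta_j\big).
\end{equation}
The scalar $p_t$ is a centered Gaussian with variance $\omega_t^2=(\eta^2r^2/d)\sum_{i<t}a^{2i}$. This formula shows that $a^{t-j}\omega_j\le\omega_t$ for $j\le t$.

\medskip\noindent\emph{The error is small.}
We prove by induction that
\begin{equation}\label{eq:error}
\Lnorm{\q_t}\le\omega_t/10\qquad\text{for }0\le t\le K .
\end{equation}
Both sides vanish at $t=0$. If \eqref{eq:error} holds for all $j<t$, then \eqref{eq:split} gives $a^{t-1-j}\Lnorm{\y_j-\yb_j}\le2\omega_t$ for those $j$. By the triangle inequality and (\ref{eq:conds}a),
\[
\Big\|\eta\sum_{j<t}\A^{t-1-j}\hat\h_j\Big\|_{L^2}\le\eta\rho RK\cdot2\omega_t\le\frac{\omega_t}{20}.
\]
The vectors $\hat\zeta_j$ are martingale differences, since $\y_j$ and $\yb_j$ are $\F_j$-measurable and $\theta_j$ is independent of $\F_j$. Assumption~\ref{as:lip} and \eqref{eq:moments} give $\Lnorm{\hat\zeta_j}\le\min\{\tilde\ell\Lnorm{\y_j-\yb_j},\,4\sigma\}$. By orthogonality and (\ref{eq:conds}b),
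\[
\Big\|\eta\sum_{j<t}\A^{t-1-j}\hat\zeta_j\Big\|_{L^2}
\le\eta\Big(\sum_{j<t}a^{2(t-1-j)}\Lnorm{\hat\zeta_j}^2\Big)^{1/2}
\le\min\Big\{\eta\tilde\ell\sqrt K,\ \frac{2\sigma\sqrt d}{r}\Big\}\cdot2\omega_t\le\frac{\omega_t}{20}.
\]
Adding the two bounds proves \eqref{eq:error}.

\medskip\noindent\emph{The Gaussian is wide.}
Since $1+u\ge2^u$ on $[0,1]$, we have $a^K\ge2^{\eta\gamma K}\ge2^\iota$. By (\ref{eq:conds}c) and $r\ge80\epsilon_0$,
\[
\omega_K\ge\eta r\,a^{K-1}/\sqrt d\ge\eta rK/2\ge20R .
\]
If $\y_K\in B$, then by \eqref{eq:split} either $\norm{\q_K}>\omega_K/4$, or $|p_K+\ip{\e}{\yb_K}|\le R+\omega_K/4\le0.3\,\omega_K$. The first event has probability at most $0.16$, by \eqref{eq:error} and Markov's inequality. The second has probability at most $0.6/\sqrt{2\pi}<0.24$, because $p_K$ is independent of $\yb_K$ and has density at most $1/(\sqrt{2\pi}\,\omega_K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
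Doob's inequality and \eqref{eq:noise} give
\[
\Pr\Big(\max_{t\le K}\Big\|\sum_{j<t}\n_j\Big\|>K\epsilon_0\Big)\le\frac{K\nu^2}{(K\epsilon_0)^2}=\frac1{128\,\eta\ell K}\le\frac1{128}.
\]
Suppose this event does not occur and $\sum_{t<K}\norm{\grad f(\x_t)}^2<K\epsilon_0^2$. Then $\sum_{t<K}\norm{\grad f(\x_t)}\le K\epsilon_0$ by the Cauchy--Schwarz inequality, so $\norm{\x_t-\x_0}\le2\eta K\epsilon_0=R$ for all $t\le K$. By Lemma~\ref{lem:ball}, the sum of squares is therefore below $K\epsilon_0^2$ with probability at most $2/5+1/128<1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The first claim follows from the second. If $\Delta_f<\epsilon^2/(2\ell)$, then $\x_0$ is already an $\epsilon$-second-order stationary point by \eqref{eq:gap}. Otherwise $\lceil T_0\rceil=\mathcal O(\iota^8\Ns\ell\Delta_f/\epsilon^2)$.

For the second claim, fix $T\ge T_0$. By Lemma~\ref{lem:descent}, with probability at least $1-2e^{-\iota}$,
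\begin{equation}\label{eq:budget}
\sum_{t<2T}\norm{\grad f(\x_t)}^2\le\frac{\epsilon_0^2T}{16}
\qquad\text{and}\qquad
\max_{t\le 2T}f(\x_t)-f^\star\le\frac{\eta\epsilon_0^2T}{64}.
\end{equation}
On this event, at most $T/16$ of the first $T$ iterates have gradient norm above $\epsilon$. It remains to show that at most $7T/16$ of them are unstable, so we may assume $\gamma<\ell$. We may also assume $T\ge12K\iota$. Otherwise \eqref{eq:budget} gives $f(\x_t)-f^\star\le3\iota^2\epsilon_0^2/(8\gamma)<2\epsilon^2/(3\gamma)$, and by \eqref{eq:gap} none of them is unstable.

Define the indicators
\[
U_t=\mathbf 1\{\x_t\text{ is unstable}\},\qquad
W_t=\mathbf 1\Big\{\sum_{j=t}^{t+K-1}\norm{\grad f(\x_j)}^2\ge K\epsilon_0^2\Big\}.
\]
Each gradient belongs to at most $K$ windows, and $K\le T$, so \eqref{eq:budget} implies $\sum_{t<T}W_t\le T/16$.

By Lemma~\ref{lem:escape} and the Markov property, $\E[W_t\mid\F_t]\ge U_t/2$. Since $e^{1/3}(1+e^{-1})/2<1$, it follows that $\E[e^{U_t/3-W_t}\mid\F_t]\le1$. For $0\le i<K$, let $Y_i$ be the sum of $U_t/3-W_t$ over all $t<T$ with $t\equiv i\pmod K$. The term with index $t$ is $\F_{t+K}$-measurable, so successive conditioning gives $\E e^{Y_i}\le1$. By convexity, $\E\exp(\frac1K\sum_iY_i)\le1$. Markov's inequality now shows that, with probability at least $1-e^{-\iota}$,
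\[
\sum_{t<T}U_t\le3\sum_{t<T}W_t+3K\iota .
\]
Under \eqref{eq:budget}, the right side is at most $3T/16+T/4=7T/16$. The total failure probability is at most $3e^{-\iota}\le\delta$. \qed

\section{Conclusions}\label{sec:conclusions}

The second-order guarantee for PSGD follows from its first-order guarantee at accuracy $\epsilon/(320\iota^2)$, together with one second-moment estimate near points of negative curvature. The proof also shows where each hypothesis is used.

\paragraph{The role of dimension.}
The perturbation along $\e$ has size only $r/\sqrt d$. Errors proportional to $\y_t-\yb_t$ shrink along with it, so its small size costs only the logarithm in (\ref{eq:conds}c). Without Assumption~\ref{as:lip}, the error $\hat\zeta_t$ need not shrink. The proof then requires $r/\sqrt d$ to dominate $\sigma$, and this is the source of the factor $d$ in $\Ns$.

\paragraph{The role of the noise distributions.}
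Lemmas~\ref{lem:escape} and~\ref{lem:ball} use only the first two moments of the stochastic gradients. Light tails are needed only in the first-order bound, to make the dependence on $1/\delta$ logarithmic. On the other hand, Lemma~\ref{lem:ball} uses the independence of orthogonal components of the Gaussian perturbation. \citet{jin2019} remark that other perturbation laws would also work, and we do not address that extension.

\appendix
\section{Proof for the Mini-batch Setting}\label{app:batch}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
We show that the averaged gradient satisfies Assumptions~\ref{as:tail} and~\ref{as:lip} with $18\sigma^2/m$ and $\tilde\ell^2/m$ in place of $\sigma^2$ and $\tilde\ell^2$. The corresponding value of $\Ns$ lies between $\Ms$ and $18\Ms$, so Theorem~\ref{thm:main} then gives the result.

The average is unbiased, and the claim about Assumption~\ref{as:lip} holds because variances of independent vectors add. For the tail bound we may assume $\sigma>0$, and we follow \citet{pinelis1994}. The Hessian of $\phi(\x)=\cosh\norm{\x}$ is at most $\phi(\x)\I$, and $\phi(\x+\tau\y)\le\phi(\x)e^{\tau\norm{\y}}$ for $\tau\ge0$. Taylor's formula with integral remainder therefore gives
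\[
\phi(\x+\y)\le\ip{\grad\phi(\x)}{\y}+\phi(\x)\big(e^{\norm{\y}}-\norm{\y}\big).
\]
Let $\zeta_1,\dots,\zeta_m$ be the independent noise vectors in a batch, and let $s>0$. We add the vectors $s\zeta_i$ one at a time, each time applying \eqref{eq:moments} and the second inequality of Lemma~\ref{lem:mgf} with $3\sigma$ in place of $\nu$. This yields $\E\,\phi(s\sum_i\zeta_i)\le e^{9ms^2\sigma^2}$. Markov's inequality with $s=u/(18\sigma^2)$ gives
\[
\Pr\Big(\Big\|\frac1m\sum_{i=1}^m\zeta_i\Big\|\ge u\Big)\le2e^{9ms^2\sigma^2-smu}=2\exp\Big(-\frac{u^2}{2\cdot18\sigma^2/m}\Big).\qedhere
\]
\end{proof}

\end{document}
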